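# Synthesis of Safety Specifications against an Adversary: When Slater's Assumption Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohlmann, Hamel-De le Court and Belardinelli gave a synthesis algorithm for CPCTL, a fragment of safe PCTL, on Markov decision processes. It is complete under a generalized Slater assumption. We determine what this assumption achieves for all of safe PCTL when an adversary controls part of the system. The answer depends on how the adversary is quantified.

Suppose first that each probability operator is evaluated against its own worst case. Then, in any concurrent stochastic game, a realizable specification is realized with finite memory after an arbitrarily small relaxation of its thresholds. Synthesis is therefore decidable up to any margin, and has an algorithm that is complete under Slater's assumption.

If one adversary strategy is used throughout the formula, no such algorithm exists. Synthesis is then undecidable for one fixed safe formula, on turn-based games of perfect information, even with a margin of $1/20$ on every threshold.

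## 1 Introduction

Nested probabilistic specifications bound the risk of an accident, and also the risk of entering situations in which an accident is likely. Their synthesis problem is hard: for PCTL it is undecidable already on Markov decision processes (MDPs) [2]. Ohlmann, Hamel-De le Court and Belardinelli [1] proposed to restrict attention to safety and to assume that the specification can be met with some slack. Under this *generalized Slater assumption* they solve the fragment CPCTL on MDPs. They leave the rest of safe PCTL open.

We ask how far safety and slack go when the environment is adversarial. This is the situation of an agent that shares the system with others, or whose transition probabilities are uncertain. Two semantics are in use. In the *per-operator* semantics, every probability bound must hold against all adversaries, as in PCTL model checking of MDPs [6]. In the *single-adversary* semantics, the formula must hold in the Markov chain induced by each adversary strategy [2].

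An adversary creates a new difficulty. In a Markov chain, the conditional probability of a safety event converges to 0 or 1, so each obligation is eventually almost settled. An adversary can keep a threat pending forever while other obligations are created and discharged. Rounding errors may then accumulate without bound.

**Contributions.**

1. **Finite memory.** Under the per-operator semantics, every realizable safe PCTL formula is realized with finite memory after an arbitrarily small relaxation (Theorem 2). This holds in concurrent games with no stopping assumption, and allows a form of partial observation. Thresholds equal to 1 and thresholds of next operators are kept exactly.
2. **An algorithm for all of safe PCTL.** Under the same semantics, we give a sound algorithm that terminates on every unrealizable instance and every instance satisfying Slater's assumption. Given any positive margin, it always terminates (Theorem 3).
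3. **Undecidability with a margin.** Under the single-adversary semantics, synthesis is undecidable for a fixed safe formula and a fixed margin. Slater's assumption does not even ensure finite memory (Theorem 4).

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 reduces satisfaction to local constraints. Section 6 shows that these have finite solutions and derives the algorithm. Section 7 gives the undecidability result. Longer proofs are in the appendices.

## 2 Related Work

**PCTL synthesis.** Controller synthesis for PCTL goes back to [4] and is decidable for memoryless policies [5]. For history-dependent policies it is highly undecidable [2]; see also [7]. These reductions rely on exact probabilities, whereas ours tolerates a constant error in every threshold. The co-safe fragment is decidable in turn-based games [3]. The safe fragment was introduced in [8]. The work closest to ours is [1], and Section 5 adapts its augmented MDP and coherence theorem to games.

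**Multi-objective games.** Without nesting, Pareto frontiers can be approximated in turn-based stopping games [9], and in all turn-based games with reachability objectives [10]. Disjunctions and qualitative combinations are treated in [11, 12]. We know of no earlier complete method for nested quantitative safety in games with history-dependent policies, or for several quantitative safety objectives in non-stopping concurrent games.

| Specifications | Model | Synthesis |
|---|---|---|
| PCTL, exact thresholds | MDPs | Undecidable [2] |
| Co-safe PCTL | Turn-based games | Decidable [3] |
| Conjunctions of reachability | Turn-based games | Approximable [10] |
| CPCTL | MDPs | Complete under Slater's assumption [1] |
| Safe PCTL, per-operator | Concurrent games | Decidable with any margin (Theorem 3) |
| Safe PCTL, single adversary | Turn-based games | Undecidable with a margin (Theorem 4) |

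**Borrowed ideas.** Self-generating sets of promised values come from repeated games [15]. Relaxing thresholds follows robust PCTL model checking [16] and $\delta$-decidability [17]. Our condition on observations is that of [13], which covers multiple-environment MDPs [14]. The polytopes in our covering lemma are polymatroids [18], and their use was suggested by latest appearance records [19]. Our reduction amplifies tiny probabilities by repetition, as in [20, 21]. It also quantifies over the runs of a tree automaton with a probabilistic acceptance condition, as in [22].

## 3 Preliminaries

We write $\mathcal D(X)$ for the set of distributions on $X$, and $[C]$ for the indicator of a condition $C$.

### 3.1 Stochastic Models

**Games.** A *game* $\mathcal G$ has finite sets $S$ of states, $A$ of controller actions, $B$ of adversary actions and $O$ of observations. It has a nonempty set $S_0\subseteq S$ of initial states and a labelling of states by atomic propositions.

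In state $s$, the players simultaneously choose $a\in A$ and $b\in B$. An observation $o$ is drawn with rational probability $P(o\mid s,a,b)$, and play moves to a state $s\cdot o$ determined by $s$ and $o$. For $\alpha\in\mathcal D(A)$ we put $P(o\mid s,\alpha,b)=\sum_a\alpha(a)P(o\mid s,a,b)$.

The usual concurrent games of *perfect information* are the case where $S_0$ is a singleton and $o$ contains the new state. Observations may also record either player's action. A game is *turn-based* if in each state $P$ depends on at most one player's action. MDPs are perfect-information games with $|B|=1$. Several initial states model a parameter hidden from the controller.

**Policies.** A *policy* is a map $\pi:O^*\to\mathcal D(A)$. It has *finite memory* if $\pi(h)$ depends only on the state of a deterministic finite automaton after reading $h$.

A policy induces an MDP $\mathcal G_\pi$ on $S\times O^*$, in which action $b$ leads from $(s,h)$ to $(s\cdot o,ho)$ with probability $P(o\mid s,\pi(h),b)$. Its initial states have $s\in S_0$ and $h$ empty. An *adversary strategy* $\tau$ maps finite state sequences of $\mathcal G_\pi$ to $\mathcal D(B)$. It induces a Markov chain $\mathcal G_{\pi,\tau}$ whose states are these sequences.

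### 3.2 Probabilistic and Temporal Specifications

Safe PCTL has the grammar
$$\Phi::=\top\mid\bot\mid p\mid\neg p\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbb P_{\ge q}(\mathbf X\Phi)\mid\mathbb P_{\ge q}(\Phi\,\mathbf W\,\Phi),$$
where $p$ is an atomic proposition and $q\in[0,1]$ is rational. The semantics on Markov chains is standard. In particular, a path *violates* $\Phi_1\mathbf W\Phi_2$ at position $j$ if $\Phi_1$ fails at $j$ and $\Phi_2$ fails at all positions up to and including $j$. It satisfies $\Phi_1\mathbf W\Phi_2$ if there is no such $j$. We write $\mathbf G\Phi$ for $\Phi\,\mathbf W\bot$.

Different occurrences of a subformula are treated as distinct. Let $\mathcal{SF}$ be the set of state subformulas of $\Phi$, and $\mathcal{WF}$ the set of those of the form $\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$.

## 4 Safe PCTL against an Adversary

### 4.1 Definition and Problem Statement

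**Definition 1 (Two semantics).**

- Under the *per-operator* semantics, formulas are evaluated at the states of $\mathcal G_\pi$. A state satisfies $\mathbb P_{\ge q}(\varphi)$ if, from that state, $\varphi$ has probability at least $q$ under every adversary strategy. The policy $\pi$ *realizes* $\Phi$ if all initial states satisfy $\Phi$.
- Under the *single-adversary* semantics, $\pi$ realizes $\Phi$ if, for every $\tau$, all initial states of $\mathcal G_{\pi,\tau}$ satisfy $\Phi$.

Both semantics use one policy for the whole formula, and on MDPs both reduce to that of [1]. In both, lowering thresholds preserves satisfaction.

Call a member of $\mathcal{WF}$ *soft* if its threshold is below 1. The formula $\Phi^{-\delta}$ is obtained by replacing each soft threshold $q$ by $\max(q-\delta,0)$. The formula $\Phi^{+\delta}$ is obtained by replacing it by $q+\delta$, and is defined when these numbers are all below 1.

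**Definition 2 (Slater's assumption).** The pair $(\mathcal G,\Phi)$ satisfies *Slater's assumption* if $\Phi^{+\delta}$ is realizable for some $\delta>0$.

The assumption in [1] raises every threshold, so it implies this one.

### 4.2 Structural Properties

**Example 1 (The semantics differ).** Let the adversary choose between two successors, labelled $\mathit{left}$ and $\mathit{right}$. The formula $\mathbb P_{\ge1/2}(\mathbf X\,\mathit{left})\vee\mathbb P_{\ge1/2}(\mathbf X\,\mathit{right})$ holds against each single strategy. Neither disjunct holds against all strategies.

**Proposition 1.** *A policy that realizes $\Phi$ under the per-operator semantics also realizes it under the single-adversary semantics. The converse holds if every disjunction in $\Phi$ has a propositional disjunct and every $\mathbf W$ has a propositional right operand.*

The proof is in Appendix A. The converse covers arbitrary nestings of conjunction, $\mathbb P_{\ge q}\mathbf X$ and $\mathbb P_{\ge q}\mathbf G$. For such formulas, the results of Section 6 hold under both semantics.

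**Example 2 (Iteration from below fails).** In a safe state $s$, the adversary may stay in $s$, or toss a fair coin between a bad sink and a safe sink. The worst-case probability of $\mathbf G\neg\mathit{bad}$ at $s$ is $1/2$. Value iteration initialized on the almost-surely safe states, as in [1], computes $x_0=0$ and $x_{n+1}=\min(x_n,1/2)$ at $s$. It never leaves 0.

## 5 From Satisfaction to Local Constraints

Sections 5 and 6 use the per-operator semantics. A *profile* is a pair
$$(\mu,\nu)\in\{0,1\}^{S\times\mathcal{SF}}\times[0,1]^{S\times\mathcal{WF}}.$$
As in [1], the *valuation* $\mu$ lists the formulas that are promised, and the *counters* $\nu$ are promised probabilities.

**Definition 3 (State compatibility).** A profile is *state compatible* if the following hold for all $s$.

- **(S1)** If $\Psi$ is a literal or a constant and $\mu(s,\Psi)=1$, then $s$ satisfies $\Psi$.
- **(S2)** $\mu(s,\Psi_1\wedge\Psi_2)\le\min_j\mu(s,\Psi_j)$ and $\mu(s,\Psi_1\vee\Psi_2)\le\max_j\mu(s,\Psi_j)$.
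- **(S3)** If $\Psi\in\mathcal{WF}$ has threshold $q$, then $\nu(s,\Psi)\ge q\,\mu(s,\Psi)$, with equality when $q=1$.

**Definition 4 (Path compatibility).** A *move* consists of $\alpha\in\mathcal D(A)$ and a successor profile $(\mu^o,\nu^o)$ for each $o\in O$. It is *path compatible* with $(\mu,\nu)$ if the following hold for all $s\in S$ and $b\in B$.

- **(P1)** For $\Psi=\mathbb P_{\ge q}(\mathbf X\Psi_1)$,
$$q\,\mu(s,\Psi)\le\sum_oP(o\mid s,\alpha,b)\,\mu^o(s\cdot o,\Psi_1).$$
- **(P2)** For $\Psi=\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$ with $\mu(s,\Psi_2)=0$,
$$\nu(s,\Psi)\le\mu(s,\Psi_1)\sum_oP(o\mid s,\alpha,b)\,\nu^o(s\cdot o,\Psi).$$

A set of state-compatible profiles is *self-generating* if each member has a path-compatible move whose successors all lie in the set. A profile is *initial* if $\mu(s,\Phi)=1$ for all $s\in S_0$. A *certificate* for $\Phi$ is a self-generating set that contains an initial profile.

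**Theorem 1 (Coherence).** *A safe formula is realizable if and only if it has a certificate. A finite certificate yields a finite-memory policy.*

The proof is in Appendix B.

Let $K_0$ be the set of state-compatible profiles. Let $K_{N+1}$ consist of the members of $K_0$ that have a path-compatible move with all successors in $K_N$. Put $K_\infty=\bigcap_NK_N$.

**Lemma 1.** *The set $K_\infty$ is compact and self-generating. The formula $\Phi$ is realizable if and only if $K_\infty$ contains an initial profile, if and only if every $K_N$ does.*

*Proof.* The compatibility conditions are closed, and moves form a compact space. Hence the sets $K_N$ are compact, and they decrease. For a profile in $K_\infty$, its compatible moves into $K_N$ form a decreasing sequence of nonempty compact sets. So it has a compatible move into $K_\infty$.

By induction, every self-generating set lies in every $K_N$. Theorem 1 now gives the first equivalence. The second follows by compactness, since the initial profiles form a closed set. ∎

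## 6 Finite Certificates for Safe PCTL Synthesis

### 6.1 A Covering Lemma

We want to replace $K_\infty$ by a finite set. Compactness would allow this if every profile could be strictly improved in all counters at once.

After a strictly convex change of variable, a counter gains some slack whenever it changes value. We call this slack a *credit*. Credits can be arbitrarily small, and a counter that does not change earns none. We therefore add bounded *offsets* to the counters, through which one counter can share its credit with all the others. The offsets range over a polytope in which the counter with the largest offset can always do so. Until that counter earns a credit it is constant, which permits an induction on the dimension.

A *budget* of dimension $n$ is a strictly increasing, strictly concave function $\beta:\{0,\dots,n\}\to\mathbb R$ with $\beta(0)=0$. For an $n$-element set $I$, put
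$$E_\beta(I)=\Big\{e\in\mathbb R_{\ge0}^I:\ e(J)\le\beta(|J|)\text{ for all }J\subseteq I\Big\},\qquad\text{where } e(J)=\sum_{i\in J}e_i.$$

**Definition 5 (Credit system).** A *credit system* of dimension $n$ has a budget $\beta$ and finitely many *types*. Each type $t$ has an $n$-element set $I_t$ and a compact, possibly empty, set $Z_t\subseteq\mathbb R^{I_t}$.

A *position* of type $t$ is a pair $(z,e)\in Z_t\times E_\beta(I_t)$. Each position has a *tolerance* $\gamma>0$ and finitely many *edges*. An edge $(t',z',f,g)$ consists of a type $t'$, a point $z'\in Z_{t'}$, a partial map $f$ from $I_t$ to $I_{t'}$, and a credit $g>0$. Tolerances and edges may depend arbitrarily on the position.

A *node* is a position together with a *bonus* $u\in[0,\gamma]^{I_t}$. Its *value* is $z+e+u$. A vector $y\in\mathbb R^{I_{t'}}$ *serves* the edge $(t',z',f,g)$ at this node if
$$y_{f(i)}\ \ge\ z'_{f(i)}+e_i+u_i-g\cdot[z'_{f(i)}\ne z_i]\qquad\text{for all }i\in\operatorname{dom}f.\tag{1}$$
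A node serves the edge if it has type $t'$ and its value serves the edge.

**Lemma 2 (Covering).** *Every credit system has a finite set $\mathcal N$ of nodes such that:*

*(a) for every position $(z,e)$, some node of $\mathcal N$ of the same type has value strictly above $z+e$ in every coordinate;*

*(b) every edge at every node of $\mathcal N$ is served by a node of $\mathcal N$.*

The proof is in Appendix C.

### 6.2 Finite Memory

**Theorem 2 (Finite certificates).** *Let $\Phi$ be a safe PCTL formula that is realizable in $\mathcal G$. For every $\delta>0$, the formula $\Phi^{-\delta}$ has a finite certificate. In particular, it is realized by a finite-memory policy.*

*Proof.* Let $I$ be the set of pairs $(s,\Psi)$ with $\Psi$ soft. By (S3), the valuation determines the counters outside $I$. Put
$$\kappa=\delta/3,\qquad F(x)=x+\kappa x^2,\qquad\beta(k)=2\kappa(1-2^{-k}).$$

**The credit system.** The types are the valuations. For each valuation $\mu$, let $I_\mu=I$ and
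$$Z_\mu=\{(F(\nu_i))_{i\in I}:(\mu,\nu)\in K_\infty\}.$$
This set is compact by Lemma 1. Since $F$ is injective on $[0,1]$, each of its points comes from exactly one profile.

For each $(\mu,\nu)\in K_\infty$, fix a compatible move $(\alpha,(\mu^o,\nu^o)_o)$ into $K_\infty$. Every position arising from this profile has tolerance $\kappa$ and, for each $o$, the edge
$$\big(\mu^o,\ (F(\nu^o_i))_{i\in I},\ f_o,\ g\big),\qquad\text{where } f_o(s,\Psi)=(s\cdot o,\Psi).$$
Here $g$ is the least positive number of the form $\kappa(\nu^o_{f_o(i)}-\nu_i)^2$, over all $i$ and $o$, or 1 if there is none.

**The new profiles.** Take $\mathcal N$ from Lemma 2. For a node $(z,e,u)\in\mathcal N$ arising from $(\mu,\nu)$, define
$$y_i=F(\nu_i)+e_i+u_i-\delta\qquad(i\in I).$$
Each of $F(\nu_i)-\nu_i$, $e_i$ and $u_i$ lies in $[0,\kappa]$. Hence
$$\nu_i-\delta\le y_i\le\nu_i.\tag{2}$$
Associate with the node the profile obtained from $(\mu,\nu)$ by replacing $\nu_i$ by $\max(y_i,0)$ for each $i\in I$. By (2), this profile is state compatible for $\Phi^{-\delta}$. By Lemma 1 and Lemma 2(a), one of the new profiles is initial.

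**The new moves.** At each node keep $\alpha$. As successor for $o$, take the profile of a node of $\mathcal N$ that serves the edge for $o$, and let $y^o$ be that node's vector. This successor has valuation $\mu^o$. Condition (P1), and condition (P2) for threshold 1, depend only on $\alpha$ and the valuations, so they still hold.

Now let $i=(s,\Psi)\in I$, where $\Psi=\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$ and $\mu(s,\Psi_2)=0$. If $\mu(s,\Psi_1)=0$, then $\nu_i=0$, and the new counter is 0 by (2).

Otherwise write $x=\nu_i$ and $x_o=\nu^o_{f_o(i)}$. By (1) and the choice of $g$,
$$y^o_{f_o(i)}\ \ge\ F(x_o)-\kappa(x_o-x)^2+e_i+u_i-\delta\ =\ y_i+(1+2\kappa x)(x_o-x).$$
For each $b$, the original move satisfies $\sum_oP(o\mid s,\alpha,b)\,x_o\ge x$. Averaging the last display therefore gives
$$\sum_oP(o\mid s,\alpha,b)\,y^o_{f_o(i)}\ \ge\ y_i.$$
This inequality persists when every entry is replaced by its positive part. So (P2) holds, and the new profiles form a finite certificate. ∎

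### 6.3 The Algorithm: Soundness and Completeness

**Algorithm 1.** The input is a game $\mathcal G$, a safe formula $\Phi$ and a rational $\delta\ge0$. For $N=1,2,\dots$:

1. If the set $K_N$ for $\Phi$ contains no initial profile, return "$\Phi$ is unrealizable".
2. If $\Phi^{-\delta}$ has a certificate with at most $N$ profiles, return the corresponding policy.

The first test concerns a tree of compatible profiles and moves of depth $N$. The second concerns $N$ profiles with their moves, for each of finitely many successor tables. Each is a Boolean combination of polynomial inequalities with rational coefficients. Satisfiability of such a system is decidable, and a real algebraic solution can be computed when one exists [23].

**Theorem 3 (Soundness and completeness).** *Every answer of Algorithm 1 is correct: either $\Phi$ is unrealizable, or the returned finite-memory policy realizes $\Phi^{-\delta}$. Moreover:*

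*(a) for $\delta>0$, the algorithm terminates on every input;*

*(b) for $\delta=0$, it terminates if $\Phi$ is unrealizable or $(\mathcal G,\Phi)$ satisfies Slater's assumption.*

*Proof.* Correctness follows from Lemma 1 and Theorem 1. If $\Phi$ is unrealizable, the first test succeeds for some $N$, by Lemma 1. If $\Phi$ is realizable and $\delta>0$, the second test succeeds for some $N$, by Theorem 2. If $\Phi^{+\eta}$ is realizable for some $\eta>0$, Theorem 2 gives a finite certificate for $(\Phi^{+\eta})^{-\eta}=\Phi$. ∎

**Corollary 1 (Pareto frontiers).** *Let the $k$ soft thresholds of $\Phi$ vary, and let $R\subseteq[0,1)^k$ be the set of realizable threshold vectors. Given $\varepsilon>0$, one can compute a finite set $R'\subseteq R$, with a finite-memory policy for each member, such that every $q\in R$ satisfies $q\le q'+\varepsilon\mathbf 1$ for some $q'\in R'$.*

*Proof.* Run Algorithm 1 with $\delta=\varepsilon/2$ at every point of the grid of mesh $\delta$. Collect the relaxed vectors for which it returns a policy. Rounding $q\in R$ down to the grid gives a realizable vector, at which the algorithm must return a policy. ∎

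## 7 Undecidability against a Single Adversary

This section uses the single-adversary semantics.

**Theorem 4 (Undecidability with a margin).** *There are a safe PCTL formula $\Phi^*$, a recursively enumerable but undecidable set $H\subseteq\mathbb N$, and a computable family $(\mathcal G_m)_{m\in\mathbb N}$ of turn-based perfect-information games with the following properties. Let $\Phi^*_+$ and $\Phi^*_-$ be obtained by raising, respectively lowering, every threshold of $\Phi^*$ by $1/20$.*

*(a) If $m\notin H$, then $\Phi^*_+$ is realizable in $\mathcal G_m$.*

*(b) If $m\in H$, then $\Phi^*_-$ is not realizable in $\mathcal G_m$.*

*(c) For some $m\notin H$, no finite-memory policy realizes $\Phi^*_-$ in $\mathcal G_m$.*

Consequently, no sound procedure certifies realizability on all instances satisfying Slater's assumption, even in the stronger form of [1], and even if it may diverge on other instances. Such a procedure would enumerate the complement of $H$.

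In the reduction, the controller writes a computation on a tree, and the adversary writes a test of that computation on the same tree. Both write through the moves they *would* make on side branches. Nested operators can read these moves although the controller has not seen them. The test therefore stays secret in a game of perfect information.

### 7.1 Testing a Computation on a Tree

Fix a deterministic two-counter machine for which the set $H$ of inputs $m$ on which it halts, starting from $(\ell_0,(m,0))$, is undecidable [24].

We use the following form. Each label $\ell\ne\mathit{halt}$ has an update $\mathrm{upd}(\ell)\in\{-1,0,1\}^2$. The configuration $(\ell,c)$ steps to $(\mathrm{next}(\ell,a),\,c+\mathrm{upd}(\ell))$, where $a=([c_1=0],[c_2=0])$. Decrements are preceded by zero tests, so the counters stay nonnegative. We write $(\ell_i,c^i)$ for the $i$-th configuration on input $m$.

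**Labellings.** Let $D=\{0,1,2\}$. A *labelling* is a map $\lambda:D^*\to\{0,1\}^2$. For $k\in\{1,2\}$, it encodes the value of counter $k$ at time $i$ as
$$n^i_k=\min\{n:\lambda(0^ik^n)_k=1\}\in\mathbb N\cup\{\infty\}.$$
It is *$m$-initial* if $\lambda(1^j)=([j=m],1)$ for $0\le j\le m$. In that case $n^0=(m,0)$. It *fails at $i$* if $n^j=c^j$ for all $j\le i$, and either $\ell_i=\mathit{halt}$ or $n^{i+1}\ne c^{i+1}$.

**The tree automaton.** Its states are:

- the machine labels, and $\mathit{idle}$, $\mathit{win}$, $\mathit{lose}$;
- $\mathit{seek}(k,j,\omega)$ and $\mathit{wait}(j,\omega)$, for $k\in\{1,2\}$, $j\in\{0,1,2\}$ and $\omega\in\{\mathit{win},\mathit{lose}\}$, where $\mathit{wait}(0,\omega)$ is identified with $\omega$.

The set $\Delta(r,a)$ lists the triples of states that state $r$, reading letter $a$, may give to the three children. Children that are not mentioned receive $\mathit{idle}$.

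- The states $\mathit{win}$ and $\mathit{lose}$ have no transitions.
- The state $\mathit{idle}$ gives $\mathit{idle}$ to every child.
- The state $\mathit{halt}$ gives $\mathit{lose}$ to child 0.
- For $j\ge1$, the state $\mathit{wait}(j,\omega)$ gives $\mathit{wait}(j-1,\omega)$ to child 0.
- The state $\mathit{seek}(k,j,\omega)$ gives child $k$ the state $\mathit{wait}(j,\omega)$ if $a_k=1$, and $\mathit{seek}(k,j,\omega)$ otherwise.
- A label $\ell\ne\mathit{halt}$ may *advance*, giving $\mathrm{next}(\ell,a)$ to child 0.
- A label $\ell\ne\mathit{halt}$ may instead *compare* a counter $k$. It chooses $\omega,\omega'$ with $\{\omega,\omega'\}=\{\mathit{win},\mathit{lose}\}$. Child $k$ receives what $\mathit{seek}(k,\mathrm{upd}(\ell)_k+1,\omega)$ would give it on letter $a$. Child 0 receives $\mathit{seek}(k,0,\omega')$.

A *run* $\rho$ on $\lambda$ puts $\ell_0$ at the root and follows $\Delta$. It is undefined below $\mathit{win}$ and $\mathit{lose}$. Set
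$$W(\rho)=\sum_{\rho(x)=\mathit{win}}5^{-|x|},\qquad L(\rho)=\sum_{\rho(x)=\mathit{lose}}5^{-|x|}.$$

**Lemma 3.**

*(a) If $m\notin H$, some $m$-initial labelling satisfies $W(\rho)=L(\rho)$ for all its runs $\rho$.*

*(b) An $m$-initial labelling that fails at $i$ has a run $\rho$ with $L(\rho)\ge5W(\rho)$ and $L(\rho)\ge5^{-(m+2i+3)}$.*

*Proof.* If $n^j=c^j$, the letter at $0^j$ tells which counters of $c^j$ are zero. So, as long as the encoded values are correct, advancing reaches $0^i$ in state $\ell_i$. Comparing counter $k$ there produces $\omega$ and $\omega'$ at the respective depths
$$i+2+n^i_k+\mathrm{upd}(\ell_i)_k\qquad\text{and}\qquad i+2+n^{i+1}_k.\tag{3}$$
An infinite depth means that the outcome never appears.

For (a), set $\lambda(x)_k=0$ exactly when $x=0^ik^n$ with $n<c^i_k$. This labelling is $m$-initial and has $n^i=c^i$ for all $i$. A run either advances forever, or compares once with equal depths in (3).

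For (b), advance to $0^i$. If $\ell_i=\mathit{halt}$, then $W=0$ and $L=5^{-i-1}$. Otherwise compare a counter $k$ with $n^{i+1}_k\ne c^{i+1}_k$. The depths in (3) differ, and the first is at most $m+2i+3$. Assign $\mathit{lose}$ to the smaller depth. ∎

### 7.2 The Games and the Formula

In $\mathcal G_m$, the observation is the new state. Play proceeds in *rounds*. Each round is a random descent of $D^*$ from the root. At a tree node, chance selects each of five successors with probability $1/5$: the three children, a controller state and an adversary state.

At the controller state, the controller chooses a letter $a$. At the adversary state, the adversary chooses an automaton state $r$. Play then visits a state labelled $a$ or $r$, respectively, and returns to the root for a new round. Two kinds of choice are forced: the letter at $1^j$ for $j\le m$ is $([j=m],1)$, and the automaton state at the root is $\ell_0$.

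The game needs to record only the last direction taken and, while the current node is $1^j$ with $j\le m$, the number $j$. It is therefore finite. Tree nodes carry the proposition $\mathit{node}$, and also $\mathit{dir}_d$ if entered in direction $d$. The two kinds of side state carry $\mathit{ctrl}$ and $\mathit{adv}$.

Write $\Diamond\Psi$ for $\mathbb P_{\ge1/10}(\mathbf X\Psi)$, and define
$$\mathrm{is}(a)=\Diamond\big(\mathit{ctrl}\wedge\mathbb P_{\ge2/3}(\mathbf Xa)\big),\qquad\mathrm{not}(r)=\Diamond\big(\mathit{adv}\wedge\mathbb P_{\ge1/3}(\mathbf X\neg r)\big),$$
$$\mathrm{bad}(a)=\bigwedge_{r}\ \bigwedge_{(r_0,r_1,r_2)\in\Delta(r,a)}\Big(\mathrm{not}(r)\vee\bigvee_{d\in D}\Diamond\big(\mathit{dir}_d\wedge\mathrm{not}(r_d)\big)\Big).$$
The last formula says that the adversary's choices at a node and its children do not form a transition on letter $a$. Finally, put
$$\Phi_1=\neg\mathit{node}\vee\Big(\mathrm{not}(\mathit{lose})\wedge\bigvee_a\mathrm{is}(a)\Big),$$
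$$\Phi_2=\mathit{node}\wedge\mathrm{not}(\mathit{lose})\wedge\bigvee_a\big(\mathrm{is}(a)\wedge\mathrm{bad}(a)\big),$$
$$\Phi^*=\mathbb P_{\ge1/3}(\Phi_1\,\mathbf W\,\Phi_2).$$
The formula $\Phi^*$ does not depend on $m$ and contains only one $\mathbf W$. Appendix D proves that it satisfies Theorem 4.

## 8 Conclusions

Under the per-operator semantics, Slater's assumption makes synthesis possible for all of safe PCTL, even against a concurrent adversary. Under the single-adversary semantics it does not, because nested operators can turn the adversary's unplayed moves into hidden information.

Three questions remain open. Our positive result uses compactness and gives no explicit bound on memory or running time. It also does not treat the until operator. Finally, our undecidable formula uses disjunction and next, so we do not settle CPCTL against a single adversary beyond the formulas covered by Proposition 1.

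## Appendix A: The Two Semantics

*Proof of Proposition 1.* Suppose $(s,h)$ satisfies $\Psi$ under the per-operator semantics. We claim that every state sequence ending in $(s,h)$ satisfies $\Psi$ in every $\mathcal G_{\pi,\tau}$. This follows by induction on $\Psi$: all connectives are monotone, and the continuation of $\tau$ after any sequence is an adversary strategy.

For the converse, assume the syntactic restriction. We show by induction that if $\Psi$ fails at $(s,h)$ under the per-operator semantics, then one strategy started at $(s,h)$ falsifies it. Literals and constants are immediate.

- For a conjunction, use the strategy for a conjunct that fails.
- For a disjunction, the propositional disjunct fails under every strategy. Use the strategy for the other disjunct.
- For $\mathbb P_{\ge q}(\mathbf X\Psi_1)$, play an action under which $\mathbf X\Psi_1$ has probability below $q$. At each successor where $\Psi_1$ fails, continue with a strategy that falsifies it.
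- For $\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$, follow a strategy under which a violation has probability above $1-q$. At the first violation, switch to a strategy that falsifies $\Psi_1$ there. The violating prefixes keep their probabilities. They still witness violations, because the truth of $\Psi_2$ does not depend on the strategy. ∎

## Appendix B: The Coherence Theorem

*Proof of Theorem 1.*

**From a certificate to a policy.** Fix an initial profile in the certificate, and for each member fix a compatible move into the certificate. Following these moves assigns a profile $(\mu_h,\nu_h)$ and a distribution $\pi(h)$ to every $h\in O^*$. If the certificate is finite, then $\pi$ has finite memory.

We show by induction on $\Psi$ that $\mu_h(s,\Psi)=1$ implies $(s,h)\models\Psi$. The propositional, Boolean and next cases follow from (S1), (S2) and (P1).

Let $\Psi=\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$. We claim that, from every $(s,h)$ and under every adversary strategy, the probability of no violation at positions below $N$ is at least $\nu_h(s,\Psi)$. This is clear for $N=0$. For the step from $N$ to $N+1$, there are three cases.

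- If $(s,h)\models\Psi_2$, the probability is 1.
- If $(s,h)$ satisfies neither operand, then $\mu_h(s,\Psi_1)=\mu_h(s,\Psi_2)=0$. So (P2) gives $\nu_h(s,\Psi)=0$.
- If $(s,h)$ satisfies only $\Psi_1$, the probability is an average of the successors' probabilities for horizon $N$. These are at least $\nu_{ho}(s\cdot o,\Psi)$. Since $\mu_h(s,\Psi_2)=0$, condition (P2) gives the claim for each first action $b$, and hence for any mixture of actions.

Letting $N\to\infty$ and applying (S3) completes the induction. So $\pi$ realizes $\Phi$.

**From a policy to a certificate.** Let $\pi$ realize $\Phi$, and put $\mu_h(s,\Psi)=[(s,h)\models\Psi]$. For $\Psi=\mathbb P_{\ge q}(\Psi_1\mathbf W\Psi_2)$, let $v_h(s,\Psi)$ be the infimum, over adversary strategies, of the probability of $\Psi_1\mathbf W\Psi_2$ from $(s,h)$. Put $\nu_h(s,\Psi)=v_h(s,\Psi)$ if $q<1$, and $\nu_h(s,\Psi)=[v_h(s,\Psi)=1]$ if $q=1$.

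Give $(\mu_h,\nu_h)$ the move $(\pi(h),(\mu_{ho},\nu_{ho})_o)$. Conditions (S1)–(S3) and (P1) are immediate.

For (P2), suppose that $\Psi_2$ fails at $(s,h)$. If $\Psi_1$ fails too, then $v_h(s,\Psi)=0$. Otherwise, the adversary may play any $b$ and then approach the infimum at each successor. Hence
$$v_h(s,\Psi)\le\sum_oP(o\mid s,\pi(h),b)\,v_{ho}(s\cdot o,\Psi).$$
This is (P2) for $q<1$. It also shows that value 1 passes to every successor of positive probability, which is (P2) for $q=1$. So the profiles $(\mu_h,\nu_h)$ form a certificate. ∎

## Appendix C: The Covering Lemma

*Proof of Lemma 2.* We use induction on $n$. For $n=0$, each type has at most one position. Take all positions as nodes. Every edge leads to a type that has a position, and all inequalities are vacuous.

Let $n\ge1$. It suffices to prove the following claim.

**Claim.** For every position $(z^*,e^*)$, there is a finite set $\mathcal N^*$ of nodes such that:

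- some node of $\mathcal N^*$ of the same type has value strictly above $z^*+e^*$ in every coordinate;
- each edge $(t',z',f,g)$ at a node of $\mathcal N^*$ is served either by a node of $\mathcal N^*$, or by a vector $z'+e'$ with $e'\in E_\beta(I_{t'})$.

Indeed, each set $Z_t+E_\beta(I_t)$ is compact, and the vectors strictly below a given value form an open set. So a finite union $\mathcal N$ of sets $\mathcal N^*$ satisfies (a). By (a), each vector $z'+e'$ in the claim lies below the value of a node of $\mathcal N$ of type $t'$. That node serves the same edge, which gives (b).

We now prove the claim for a position $(z^*,e^*)$ of type $t^*$. If $e^*=0$, replace it by any nonzero element of $E_\beta(I_{t^*})$. The claim for the new position implies the claim for the old one.

**Step 1: Choosing a coordinate.** Let $i^*$ maximize $e^*_i$. Put $c=e^*_{i^*}>0$ and $v=z^*_{i^*}$.

Every nonempty $J\not\ni i^*$ satisfies $e^*(J)<\beta(|J|)$. To see this, suppose equality holds with $|J|=k$, and take $l\in J$. The constraints for $J\setminus\{l\}$ and $J\cup\{i^*\}$ give
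$$e^*_l\ \ge\ \beta(k)-\beta(k-1)\ >\ \beta(k+1)-\beta(k)\ \ge\ c,$$
which contradicts the choice of $i^*$.

So there is $\eta\in(0,1)$ with $e^*(J)\le(1-\eta)\beta(|J|)$ whenever $i^*\notin J$. Define
$$\beta'(k)=\min\{(1-\eta)\beta(k),\ \beta(k+1)-c\}\qquad(0\le k\le n-1).$$
A minimum of two strictly increasing, strictly concave functions has both properties. Also $\beta'(0)=0$, since $c\le\beta(1)$. Thus $\beta'$ is a budget.

**Step 2: A system of dimension $n-1$.** Its budget is $\beta'$. Its types are the pairs $(t,i)$ with $i\in I_t$. The type $(t,i)$ has coordinate set $I_t\setminus\{i\}$. Its compact set consists of the restrictions of the points $z\in Z_t$ with $z_i=v$.

A position of type $(t,i)$ extends to a position $(z,e)$ of type $t$ by setting $z_i=v$ and $e_i=c$. Indeed, the definition of $\beta'$ gives $e\in E_\beta(I_t)$, and moreover
$$e(J)\le(1-\eta)\beta(|J|)\qquad\text{whenever }i\notin J.\tag{4}$$
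The position $(z^*,e^*)$ is such an extension, of a position of type $(t^*,i^*)$.

Consider a position of type $(t,i)$ with extension $(z,e)$. Call an edge $(t',z',f,g)$ of $(z,e)$ *internal* if all three of the following hold:

1. $i\in\operatorname{dom}f$;
2. $z'_{f(i)}=v$;
3. $e_l<c$ for every $l\ne i$ with $f(l)=f(i)$.

Each internal edge becomes an edge of the smaller position. It leads to type $(t',f(i))$ and to the restriction of $z'$. Its credit is $g$, and its map is $f$ restricted to those $l$ with $f(l)\ne f(i)$. All other edges are omitted.

Let $\theta>0$ be the minimum of $c$, of $\eta\beta(1)$, and of the numbers $g/2$ over all edges of $(z,e)$. The tolerance of the smaller position is the minimum of:

- the tolerance of $(z,e)$;
- $\theta/n$;
- the numbers $c-e_l$, over all $l$ with $e_l<c$.

**Step 3: Extending the nodes.** Apply the induction hypothesis to obtain a finite set $\mathcal N'$, which is nonempty by (a). Let $\varepsilon>0$ be the least tolerance of its nodes. Extend each node of type $(t,i)$ by
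$$z_i=v,\qquad e_i=c,\qquad u_i=\varepsilon.$$
The results are nodes of the original system, and they form $\mathcal N^*$. Property (a) of $\mathcal N'$, together with $\varepsilon>0$, gives the first part of the claim.

For the second part, fix a node $(z,e,u)$ extended from type $(t,i)$, and one of its edges $(t',z',f,g)$.

**Step 4: Internal edges.** If the edge is internal, some node of $\mathcal N'$ of type $(t',f(i))$ serves its restriction. Let $y$ be the value of the extension of that node. Then (1) holds for every $l\in\operatorname{dom}f$ with $f(l)\ne f(i)$.

For the remaining indices, note that $y_{f(i)}=v+c+\varepsilon$ and $z'_{f(i)}=v$. We have $e_i+u_i=c+\varepsilon$. For $l\ne i$ with $f(l)=f(i)$, condition 3 and the choice of tolerance give $e_l+u_l\le c$. So (1) holds for these indices too.

**Step 5: Other edges.** Suppose the edge is not internal. Transfer part of the offset of $i$ to the other coordinates:
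$$\hat e_i=c-\theta,\qquad\hat e_l=e_l+\theta/n\quad(l\ne i).$$
Then $\hat e\ge0$. If $i\in J$, then $\hat e(J)\le e(J)$. If $J$ is nonempty and $i\notin J$, then (4) gives
$$\hat e(J)\le(1-\eta)\beta(|J|)+\theta\le\beta(|J|).$$
So $\hat e\in E_\beta(I_t)$.

For $j\in I_{t'}$, put $e'_j=\max\{\hat e_l:f(l)=j\}$, or 0 if there is no such $l$. A sum of $k$ entries of $e'$ is a sum of entries of $\hat e$ over at most $k$ distinct indices. Since $\beta$ is increasing, $e'\in E_\beta(I_{t'})$.

We check that $z'+e'$ serves the edge. All entries of $u$ are at most $\theta/n$. So for $l\ne i$ in $\operatorname{dom}f$,
$$e'_{f(l)}\ge\hat e_l\ge e_l+u_l.$$
For the index $i$, one of conditions 1–3 fails.

- If $i\notin\operatorname{dom}f$, there is nothing to check.
- If $z'_{f(i)}\ne v$, the credit applies. Then $e'_{f(i)}\ge c-\theta\ge c+u_i-g$, because $u_i\le\theta\le g/2$.
- If $f(l)=f(i)$ and $e_l\ge c$ for some $l\ne i$, then $e'_{f(i)}\ge e_l+\theta/n\ge c+u_i$.

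This proves the claim and the lemma. ∎

## Appendix D: Correctness of the Reduction

*Proof of Theorem 4.* Work with either $\Phi^*_+$ or $\Phi^*_-$, keeping the same names for the subformulas. Fix strategies $\pi,\tau$ and a history at which a round starts. The visits to tree nodes in this round correspond to the words $x\in D^*$. Node $x$ is reached with probability $5^{-|x|}$, whatever the strategies are. Each round ends almost surely.

**Reading the strategies.** At a tree node, each $\Diamond$ singles out one successor, of probability $1/5$. Its threshold lies in $(0,1/5]$, so it holds exactly when that successor satisfies its argument.

The inner threshold of $\mathrm{is}(a)$ exceeds $1/2$. So at most one letter $a$ has $\mathrm{is}(a)$ true at $x$; call it $\lambda(x)$ if it exists. The inner threshold of $\mathrm{not}(r)$ lies in $(0,1/2)$. So at most one state $r$ has $\mathrm{not}(r)$ false at $x$; call it $\chi(x)$ if it exists. When a player chooses deterministically at the side state of $x$, the corresponding value exists and equals that choice. In particular, $\chi$ equals $\ell_0$ at the root.

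Call $x$ *consistent* if $\lambda(x)$, $\chi(x)$ and all $\chi(xd)$ exist, and
$$(\chi(x0),\chi(x1),\chi(x2))\in\Delta(\chi(x),\lambda(x)).$$
The definitions of $\Phi_1$ and $\Phi_2$ give three facts.

- If $\lambda(x)$ does not exist or $\chi(x)=\mathit{lose}$, then $\Phi_1$ and $\Phi_2$ both fail at $x$.
- At every other tree node, $\Phi_1$ holds, and $\Phi_2$ holds exactly when the node is not consistent.
- States that are not tree nodes satisfy $\Phi_1$ and not $\Phi_2$.

A play is *decided* at the first state where $\Phi_2$ holds or $\Phi_1$ fails. The decision is positive if $\Phi_2$ holds there, and negative otherwise. A play violates $\Phi_1\mathbf W\Phi_2$ exactly when it is decided negatively. For a round that starts undecided, let $p^+$ and $p^-$ be the conditional probabilities of a positive and of a negative decision in that round.

**Part (a).** Let $m\notin H$. In every round, let the controller play the labelling of Lemma 3(a). Fix any $\tau$ and any undecided history at which a round starts.

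Build a run $\rho$ from the root. At a consistent node whose ancestors are all consistent, give the children their $\chi$-values. At every other node whose state has a transition, choose any transition. Then $\rho=\chi$ at every node whose proper ancestors are all consistent.

A negative decision occurs at a node that has consistent proper ancestors and $\chi$-value $\mathit{lose}$. Hence $p^-\le L(\rho)$.

Now suppose $\rho(x)=\mathit{win}$. The path to $x$, including $x$, contains an inconsistent node, since $\mathit{win}$ has no transition. The first such node $y$ has $\chi(y)=\rho(y)\ne\mathit{lose}$. So every play that reaches $x$ in this round is decided positively. No $\mathit{win}$ node of $\rho$ lies below another, so $p^+\ge W(\rho)$.

Lemma 3(a) now gives $p^-\le p^+$. Summing over all undecided histories at which a round starts, a negative decision is no more likely than a positive one. Thus $\Phi_1\mathbf W\Phi_2$ has probability at least $1/2>1/3+1/20$.

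**Part (b).** Suppose the machine halts on $m$ after $N$ steps. Fix any policy $\pi$. For each history at which a round starts, the partial map $\lambda$ depends only on $\pi$. Complete it with a fixed default letter. By the forced choices, the completed labelling is $m$-initial, so it fails at some $i\le N$.

Let $\rho$ be the run given by Lemma 3(b). In that round, let the adversary choose $\rho(x)$ at the side state of $x$ whenever $\rho(x)$ is defined, and choose arbitrarily elsewhere. This defines one strategy $\tau$.

A node whose $\rho$-value is defined and is neither $\mathit{win}$ nor $\mathit{lose}$ is either consistent or lacks a letter. So it cannot give a positive decision. An undecided play that reaches a $\mathit{win}$ node is decided there, and one that reaches a $\mathit{lose}$ node is decided negatively. Therefore $p^+\le W(\rho)$ and $p^-\ge L(\rho)$. In every round that starts undecided,
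$$p^-\ge5p^+\qquad\text{and}\qquad p^-\ge5^{-(m+2N+3)}.$$
By the second inequality, the play is decided almost surely. By the first, it is decided positively with probability at most $1/6<1/3-1/20$. So $\pi$ does not realize $\Phi^*_-$.

**Part (c).** Some $m\notin H$ has a computation with unbounded counters. Otherwise $H$ could be decided by simulating the machine until it halts or repeats a configuration.

Fix such an $m$ and a finite-memory policy. The completed labelling of a round depends only on the memory state at the start of the round, so only finitely many labellings occur. Each is computed by a finite automaton reading $x$. Its finite values $n^i_k$ are therefore bounded, and so it fails at some index. Let $N$ be the largest of these finitely many indices. The argument of part (b) then applies unchanged. ∎
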